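\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gnn}{\mathrm{G}}
\newcommand{\mlp}{\mathrm{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Why Do GNNs Outperform MLPs in Communication Networks? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Zhang and Letaief compared graph neural networks (GNNs) with multi-layer perceptrons (MLPs) in the neural tangent kernel regime. Their main theorem gives an $O(1/t)$ training rate for convex losses. For permutation invariant targets on $n$ nodes, it also gives GNNs an advantage of order $n\log n$ in convergence and of order $n$ in generalization. This paper presents a short, self-contained proof. The comparison follows from one identity: in degree $q$, the GNN features are an orthogonal projection of the MLP features, magnified by $n^{q/2}$. Three details of the published bounds are false as printed, and we prove corrected versions. Since two upper bounds cannot establish a gap, we also prove lower bounds for MLPs. For ReLU networks, nonlinear targets and independent isotropic nodes, both factors hold for the actual training times and test errors, over explicit ranges of the sample size.
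\end{abstract}

\begin{IEEEkeywords}
Communication networks, graph neural networks, neural tangent kernel, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Many design problems in communication networks do not change when the users are relabeled. Graph neural networks (GNNs) have this symmetry built in, and in experiments they scale to far larger networks than multi-layer perceptrons (MLPs) do \cite{scalable}. Shen, Zhang and Letaief \cite{source} quantified the advantage through the neural tangent kernel (NTK) \cite{jacot}. Their main theorem is informal. Its content lies in their Theorems 2, 3 and 5, which concern convex losses, convergence and generalization.

These three statements appear in \cite{source} without proofs. The convergence comparison is attributed to the eigenvectors of a random kernel matrix, and we know of no published derivation of it. The generalization comparison rests on \cite{arora,du,xu}. There, a quadratic form in the inverse kernel matrix is estimated and then inserted into a data-dependent Rademacher bound \cite{bartlett}. The journal version \cite{journal} treats generalization in a PAC framework.

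In this paper, we compare the features of the two networks directly. One identity between them gives both convergence rates and the weights that represent the target in each network. The comparison needs no eigenvector analysis and no inverse kernel matrix, and it treats all activations together. Sections \ref{sec:conv} and \ref{sec:gen} contain the whole proof of the bounds of \cite{source}, with the corrections explained in Section \ref{sec:overview}. Section \ref{sec:lower} goes further and bounds the performance of MLPs from below.

Several ingredients are known. The Lyapunov function in Theorem \ref{thm:convex} is classical (see, e.g., \cite{su}), as is the use of tensor features for polynomial targets. Lemma \ref{lem:dev} is the textbook Rademacher argument \cite[Ch.~26]{ssbd}, which we prove in full. Invariance and pooling in kernels are analyzed through projections in \cite{mei,bietti,misiakiewicz}, and Mori and Weber \cite{mori} find a speedup equal to the number of positions for weight sharing in online learning. Our lower bounds are a finite-sample form of the polynomial barrier of \cite{ghorbani,donhauser}, and we bound the smallest eigenvalue by a Hadamard power as in \cite{donhauser}. They use a bounded dual witness, as in \cite{dkpz}, which we build from the complex product of Salem and Zygmund \cite{salem}.

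\section{Preliminaries}
\subsection{Two-Layer GNNs and MLPs}
An input $X=(x_1,\dots,x_n)\in\R^{nd}$ lists $n$ node features of unit norm. As in \cite{du}, $x_i$ may be a normalized aggregate over the neighborhood of node $i$. Let $h(z)=W^{-1/2}\sum_{l=1}^W\pm\sigma(w_l^Tz)$ be a two-layer network with fixed random signs, whose trainable weights $w_l$ start as standard Gaussians. The GNN is $\sum_ih(x_i)$. The MLP is $\sqrt n\,h(X/\sqrt n)$, which for ReLU is simply $h(X)$.

For unit vectors with $z^Tz'=s$, the NTK of $h$ is
\[
\phi(s)=s\,\E\big[\sigma'(w^Tz)\sigma'(w^Tz')\big]=\sum_{q\ge1}c_qs^q ,
\]
where the $c_q\ge0$ are the squared Hermite coefficients of $\sigma'$ \cite{daniely}. We assume $\phi(1)<\infty$ and scale $\sigma$ so that $\phi(1)\le1$. For $\sigma(z)=z^2/2$ we have $\phi(s)=s^2$. For ReLU, $\phi(s)=s/4+s\arcsin(s)/(2\pi)$, so $c_q>0$ for $q=1$ and for every even $q$.

\subsection{Permutation Invariant Targets}
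The target in \cite{source} is
\begin{equation}\label{eq:target}
f^*(X)=\sum_{i=1}^n(\beta^Tx_i)^p,
\end{equation}
where $p$ is a degree present in the kernel, i.e., $c_p>0$. Theorems \ref{thm:conv} and \ref{thm:gen} also cover targets of infinite order,
\begin{equation}\label{eq:series}
f^*(X)=\sum_{i=1}^n\ \sum_{q:\,c_q>0}\ip{\tau_q}{x_i^{\otimes q}},
\end{equation}
with $\sum_q\|\tau_q\|^2/c_q<\infty$. Target \eqref{eq:target} is the single term $\tau_p=\beta^{\otimes p}$. The training inputs are $X_1,\dots,X_m$, with labels $y_a=f^*(X_a)$. All norms of vectors and tensors are Euclidean.

\section{Main Results}
We first describe the training dynamics and then state the main theorem.

\subsection{Neural Tangent Kernel}
The NTK of the GNN is $\sum_{i,j}\phi(x_i^Tx_j')$, and that of the MLP is $n\phi(X^TX'/n)$. Each equals $\ip{\Phi(X)}{\Phi(X')}$ for a feature map $\Phi=(\Phi_q)_{q\ge1}$, namely
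\[
\Phi_{\gnn,q}=\sqrt{c_q}\sum_ix_i^{\otimes q},\qquad
\Phi_{\mlp,q}=\sqrt{c_qn^{1-q}}\,X^{\otimes q}.
\]
Thus $\|\Phi\|\le R$, with $R_\gnn=n$ and $R_\mlp=\sqrt n$. We omit the subscript in statements about both networks.

As in \cite{source}, training in the NTK regime means gradient flow with the limiting kernel. The model is $f_\theta=\ip{\theta}{\Phi}$, its outputs are $u=(f_\theta(X_a))_{a\le m}$, its loss is $L(\theta)=\ell(u)$, and
\[
\dot\theta=-\nabla L(\theta),\qquad\theta(0)=0 .
\]
Hence $\dot u=-H\nabla\ell(u)$, where $H$ is the Gram matrix of the $\Phi(X_a)$. This is equation (4) of \cite{source}. For a general loss, a nonzero initial output is absorbed by shifting $\ell$.

\subsection{Overview of Theoretical Results}\label{sec:overview}
We measure the errors of both networks in a common unit $\nu>0$. The training and generalization errors are
\begin{align*}
\mathcal R(t)&=\|u(t)-y\|/(\nu\sqrt m),\\
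\mathcal E&=\E_X\min\{1,\ |f_{\theta(\infty)}(X)-f^*(X)|/\nu\}.
\end{align*}
In this unit, $\mathcal E$ dominates the risk of every $1$-Lipschitz loss with values in $[0,1]$ that vanishes on correct predictions. For random samples, we also define the training time and the mean absolute test error,
\begin{align*}
T(\epsilon)&=\inf\{t:\ \E\|u(t)-y\|^2\le\epsilon mn\},\\
D&=\E\,\E_X|f_{\theta(\infty)}(X)-f^*(X)| .
\end{align*}
The factor $n$ in $T$ is the order of the label variance for independent nodes.

\begin{theorem}\label{thm:main}
(a) Let $\ell$ be convex and differentiable with a minimizer $u^*$, and let $H\succ0$. Then
\[
\ell(u(t))-\ell(u^*)\le\frac{\|u(0)-u^*\|^2}{2\lambda_{\min}(H)\,t}.
\]
In the remaining parts, $\ell(u)=\frac12\|u-y\|^2$, the target is \eqref{eq:target}, and $\nu=n^{\max\{1,p/2\}}$.

(b) For any training inputs there is an explicit $\lambda\ge0$, positive whenever $H_\gnn\succ0$, such that
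\[
\mathcal R_\gnn(t)\le e^{-n\lambda t}\|\beta\|^p,\qquad
\mathcal R_\mlp(t)\le n\,e^{-\lambda t}\|\beta\|^p .
\]

(c) For i.i.d.\ samples from any distribution, each of the following holds with probability at least $1-\delta$:
\begin{align*}
\mathcal E_\gnn&\le\frac{2\|\beta\|^p}{\sqrt{c_pm}}+\sqrt{\frac{\log(1/\delta)}{2m}},\\
\mathcal E_\mlp&\le\frac{2n\|\beta\|^p}{\sqrt{c_pm}}+\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{align*}

(d) Let $p,d\ge2$ and $\|\beta\|=1$, and let $c_k>0$ for some $k\ge2p$, as holds for ReLU. Let the nodes be independent and uniform on the sphere. There is $\eta=\eta(d,p,\sigma)>0$ such that, for each fixed $\epsilon\in(0,\eta]$,
\begin{align*}
T_\mlp(\epsilon)&\ge\Omega(n\log n)\,T_\gnn(\epsilon)&&\text{if }m\ge n\log n,\\
D_\mlp&\ge\Omega(n)\,D_\gnn&&\text{if }\tfrac\eta2n^2\le m\le\eta n^p .
\end{align*}
\end{theorem}

\begin{proof}
Part (a) is in Theorem \ref{thm:convex}. Part (b) follows from Theorem \ref{thm:conv} and $\|y\|\le n\sqrt m\|\beta\|^p$. Part (c) follows from Theorem \ref{thm:gen}, because $n\le\nu$ and $n^{(p+1)/2}\le n\nu$. Part (d) follows from Theorem \ref{thm:lower}.
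\end{proof}

\textbf{Relation to the original statement}: Parts (a)--(c) correspond to Theorems 2, 3 and 5 of \cite{source}. The constants $\lambda_i$ are left unspecified there, and here each is $\lambda/c_p$. The two bounds in (b) reach $\epsilon\|\beta\|^p$ at times $\log(1/\epsilon)/(n\lambda)$ and $\log(n/\epsilon)/\lambda$, whose ratio is of order $n\log n$. The first terms in (c) have ratio $n$. We keep the MLP prefactors $n$ to match \cite{source}, although Theorems \ref{thm:conv} and \ref{thm:gen} show that they have slack. It is part (d) that establishes a gap between the networks themselves.

\textbf{Three necessary corrections}: First, the rate for convex losses is printed with a quantity $\kappa$ in place of $\lambda_{\min}(H)$, and $\kappa=1$ when $m=1$. Take $H=\varepsilon$, $\ell(u)=(u-1)^2/2$ and $t=1/\varepsilon$. The printed bound becomes $e^{-2}\le\varepsilon$, which fails for small $\varepsilon$.

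Second, the residual must be normalized, since $\|u(0)-y\|$ can equal $n\sqrt m\|\beta\|^p$. For $p\le2$, our $\nu$ gives the error per node. For $p\ge2$, we have $f^*(X)/\nu=f^*(X/\sqrt n)$, the label of the input rescaled to unit norm as in \cite{arora}. The results of Section \ref{sec:analysis} do not depend on this choice of unit.

Third, the first terms in (c) are printed with $m$ in place of $\sqrt m$. Take ReLU, $n=p=1$, $d=2m$, $\beta=(1,\dots,1)$, and $x$ uniform on the standard basis. Since $\phi(0)=0$, the trained network vanishes on every unseen basis vector. So $\mathcal E\ge1/2$, and the same is true of the squared risk, whereas $\|\beta\|/m\to0$. For fixed $\beta$ and $\delta\le1/2$, our GNN bound has the printed order.

\section{Detailed Analysis}\label{sec:analysis}
A tensor in $(\R^{nd})^{\otimes q}$ consists of $n^q$ blocks, indexed by lists of $q$ nodes. Let $P_q$ add the $n$ diagonal blocks $(i,\dots,i)$ and divide by $\sqrt n$. The diagonal blocks of $X^{\otimes q}$ are the $x_i^{\otimes q}$, so
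\begin{equation}\label{eq:key}
\boxed{\ \Phi_{\gnn,q}=n^{q/2}P_q\Phi_{\mlp,q},\qquad P_qP_q^T=I.\ }
\end{equation}
Both comparisons of upper bounds are read off from this identity.

\subsection{Convergence}\label{sec:conv}
\begin{theorem}\label{thm:convex}
(Convex losses) For any feature map, any convex differentiable $\ell$ and any vector $v$,
\begin{equation}\label{eq:energy}
\|\theta(t)-v\|^2+2t\big(L(\theta(t))-L(v)\big)\le\|v\|^2 .
\end{equation}
In particular, Theorem \ref{thm:main}(a) holds for every architecture.
\end{theorem}

\begin{proof}
Equality holds at $t=0$. The derivative of the left side is
\[
2\big[L(\theta)+\ip{\nabla L(\theta)}{v-\theta}-L(v)\big]-2t\|\nabla L(\theta)\|^2,
\]
which is nonpositive by convexity. For (a), shift so that $u(0)=0$ and take $v=\sum_a(H^{-1}u^*)_a\Phi(X_a)$. Its outputs are $u^*$, and $\|v\|^2=u^{*T}H^{-1}u^*\le\|u^*\|^2/\lambda_{\min}(H)$.
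\end{proof}

From now on, $\ell(u)=\frac12\|u-y\|^2$. Let $A_q$ be the Gram matrix of the $m$ vectors $P_q\Phi_{\mlp,q}(X_a)$. Put $A=\sum_qA_q$ and $\lambda=\lambda_{\min}(A)$.

\begin{theorem}\label{thm:conv}
(Convergence of the two networks) For any inputs and labels,
\[
\|u_\gnn(t)-y\|\le e^{-n\lambda t}\|y\|,\quad
\|u_\mlp(t)-y\|\le e^{-\lambda t}\|y\| .
\]
Moreover, $\lambda>0$ if and only if $H_\gnn\succ0$.
\end{theorem}

\begin{proof}
Each $P_q$ is a contraction, so $H_\mlp\succeq A$. By \eqref{eq:key}, $H_\gnn=\sum_qn^qA_q\succeq nA$. Now use $y-u(t)=e^{-Ht}y$. Finally, $A$ and $H_\gnn$ have the same null space, $\bigcap_q\ker A_q$.
\end{proof}

\textbf{Role of the activation}: The matrix $A_p/c_p$ does not depend on $\sigma$, and $\lambda\ge c_p\lambda_{\min}(A_p/c_p)$. So the bounds also hold with $\lambda$ replaced by an activation constant times a constant of the data, as written in \cite{source}.

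\subsection{Generalization}\label{sec:gen}
The GNN represents \eqref{eq:series} with the weights $\theta^*_{\gnn,q}=\tau_q/\sqrt{c_q}$. By \eqref{eq:key}, the MLP represents it with $\theta^*_{\mlp,q}=n^{q/2}P_q^T\theta^*_{\gnn,q}$. The norms $B=\|\theta^*\|$ therefore satisfy
\[
B_\gnn^2=\sum_q\frac{\|\tau_q\|^2}{c_q},\qquad
B_\mlp^2=\sum_q\frac{n^q\|\tau_q\|^2}{c_q}.
\]
Suppose $B<\infty$. Taking $v=\theta^*$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:ball}
\|\theta(t)-\theta^*\|^2+t\|u(t)-y\|^2\le B^2 .
\end{equation}
The flow stays in the span of the $\Phi(X_a)$, on which $\theta\mapsto u$ is injective. Since $u(t)\to y$, the flow converges, and its error $\hat v=\theta(\infty)-\theta^*$ satisfies
\begin{equation}\label{eq:err}
\|\hat v\|\le B,\qquad\ip{\hat v}{\Phi(X_a)}=0\quad\text{for all }a .
\end{equation}
The radius $B$ does not depend on the sample, so it suffices to control one fixed ball.

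\begin{lemma}\label{lem:dev}
Let $Z,Z_1,\dots,Z_m$ be i.i.d.\ bounded vectors in a separable Hilbert space, and let $\rho:\R\to\R$ be $1$-Lipschitz. Then
\[
\Delta=\sup_{\|v\|\le B}\Big[\E\rho(\ip vZ)-\frac1m\sum_a\rho(\ip v{Z_a})\Big]
\]
satisfies $\E\Delta\le2B\sqrt{\E\|Z\|^2/m}$.
\end{lemma}

\begin{proof}
Replacing the inner expectation by an average over an independent sample can only increase $\E\Delta$. Swapping the two samples pair by pair, according to independent uniform signs $\xi_a$, then gives $\E\Delta\le\frac2m\E\sup_v\sum_a\xi_a\rho(\ip v{Z_a})$.

We remove $\rho$ from one term at a time. Let $b$ and $z$ be bounded functions of $v$, with values $b'$ and $z'$ at $v'$. Then
\begin{align*}
2\E_\xi\sup_v[b+\xi\rho(z)]&=\sup_{v,v'}[b+b'+\rho(z)-\rho(z')]\\
&\le\sup_{v,v'}[b+b'+|z-z'|]\\
&=2\E_\xi\sup_v[b+\xi z].
\end{align*}
Hence $\E\Delta\le\frac{2B}m\E\|\sum_a\xi_aZ_a\|$. The claim follows from $\E\|\sum_a\xi_aZ_a\|^2=m\E\|Z\|^2$.
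\end{proof}

We also use McDiarmid's inequality \cite{mcdiarmid}. If a function of $m$ independent variables changes by at most $b$ when any one variable is changed, then it exceeds its mean by $z>0$ or more with probability at most $\exp(-2z^2/(mb^2))$.

\begin{theorem}\label{thm:gen}
(Generalization of the two networks) Consider i.i.d.\ samples from any distribution, any $\nu>0$, and a target \eqref{eq:series} with $B<\infty$. Then $D\le2RB/\sqrt m$, and with probability at least $1-\delta$,
\[
\mathcal E\le\frac{2RB}{\nu\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
For the target \eqref{eq:target},
\[
R_\gnn B_\gnn=\frac{n\|\beta\|^p}{\sqrt{c_p}},\qquad
R_\mlp B_\mlp=\frac{n^{(p+1)/2}\|\beta\|^p}{\sqrt{c_p}} .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:dev} with $Z=\Phi(X)/\nu$ and $\rho(z)=\min\{1,|z|\}$. By \eqref{eq:err}, $\mathcal E\le\Delta$. One sample changes $\Delta$ by at most $1/m$, so McDiarmid's inequality gives the bound. For $D$, take $Z=\Phi(X)$ and $\rho(z)=|z|$.
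\end{proof}

This completes the proof of Theorem \ref{thm:main}(a)--(c).

\subsection{Are MLPs Worse, or Only Their Bounds?}\label{sec:lower}
A true gap requires an assumption on the data. If $x_1=\dots=x_n$ in every input, the GNN kernel is $n$ times the MLP kernel. The speedup is then exactly $n$, and the two trained predictors coincide. Independent nodes behave differently. Below, $C$ denotes constants that depend only on $d$, $p$ and $\sigma$.

\begin{theorem}\label{thm:lower}
(Separation) Let the samples be i.i.d., with nodes independent and uniform on the unit sphere of $\R^d$, $d\ge2$. Let the target be \eqref{eq:target} with $p\ge1$ and $\|\beta\|=1$, and let $c_k>0$ for some $k\ge2p$. There is $\eta=\eta(d,p,\sigma)>0$ such that, for $0<\epsilon\le\eta$,
\begin{align*}
T_\gnn(\epsilon)&\le\frac1{c_p\epsilon mn},&
T_\mlp(\epsilon)&\ge\frac{\eta\min\{m,n^p\}}{mn},\\
D_\gnn&\le4\sqrt{\frac n{c_pm}},&
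D_\mlp&\ge\eta\sqrt n\quad\text{if }m\le\eta n^p .
\end{align*}
\end{theorem}

The lower bounds use a bounded function that correlates with the labels but hardly at all with the MLP features. Choose coordinates in which $\beta$ is the first basis vector, and write the first two coordinates of a node $x$ as $(r\cos\vartheta,r\sin\vartheta)$. The angle is uniform and independent of $r$ and of the remaining coordinates. So $\omega(x)=\cos p\vartheta$ is orthogonal to all polynomials in $x$ of degree less than $p$. With $\mathrm i=\sqrt{-1}$, define
\[
\psi(X)=\operatorname{Im}\prod_{j=1}^n\Big(1+\frac{\mathrm i\,\omega(x_j)}{\sqrt n}\Big).
\]
Then $|\psi|\le(1+1/n)^{n/2}\le2$. For bounded real functions $g_j$, independence gives
\begin{equation}\label{eq:prod}
\E\Big[\psi\prod_jg_j(x_j)\Big]=\operatorname{Im}\prod_j\Big(\E g_j+\frac{\mathrm i\,\E[\omega g_j]}{\sqrt n}\Big).
\end{equation}
For an independent copy $X'$, the overlap $s=X^TX'/n$ is an average of $n$ independent centered variables in $[-1,1]$. McDiarmid's inequality gives $\Pr(|s|\ge z)\le2e^{-nz^2/2}$, and so
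\begin{equation}\label{eq:mom}
\E s^{2p}\le Cn^{-p},\qquad\E s^{4p}\le Cn^{-2p}.
\end{equation}

\begin{lemma}\label{lem:witness}
$\|\E[\psi\Phi_\mlp]\|^2\le Cn^{1-p}$.
\end{lemma}

\begin{proof}
The left side is $n\sum_qc_qM_q$, where
\[
M_q=n^{-q}\|\E[\psi X^{\otimes q}]\|^2=\E[\psi(X)\psi(X')s^q].
\]
It suffices to show $M_q\le Cn^{-p}$ for all $q$. For $q\ge2p$, this follows from $M_q\le4\E s^{2p}$ and \eqref{eq:mom}.

For $q<2p$, apply \eqref{eq:prod} to the entries of the block $(j_1,\dots,j_q)$ of $\E[\psi X^{\otimes q}]$. The block vanishes unless some node $j$ occurs at least $p$ times. Such a $j$ is unique, and the block is then $n^{-1/2}\E[\omega(x_j)\,x_{j_1}\otimes\dots\otimes x_{j_q}]$, of squared norm at most $1/n$. There are at most $n\binom qpn^{q-p}$ such blocks. Thus $M_q\le\binom qpn^{-p}\le4^pn^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The GNN.} Here $B^2=1/c_p$, and \eqref{eq:ball} gives the bound on $T_\gnn$. Let $\mu=\E\Phi_\gnn$ and $Z=\Phi_\gnn-\mu$. By independence of the nodes, $\E\|Z\|^2\le n$. By \eqref{eq:err}, $\ip{\hat v}{Z_a}=-\ip{\hat v}\mu$ for every $a$. Hence $|\ip{\hat v}\mu|\le B\|\bar Z\|$, where $\bar Z$ is the sample mean. With $\Delta$ as in Lemma \ref{lem:dev} for $\rho(z)=|z|$,
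\[
\E_X|\ip{\hat v}{\Phi_\gnn}|\le|\ip{\hat v}\mu|+\E_X|\ip{\hat v}Z|\le2B\|\bar Z\|+\Delta .
\]
Each of the last two terms has mean at most $2B\sqrt{n/m}$.

\emph{Centering the MLP target.} Rotate $\beta$ by $\pi/p$ in the first two coordinates to obtain $\beta'$, and put
\[
F(X)=\sum_jg(x_j),\qquad g(x)=(\beta^Tx)^p-(\beta'^Tx)^p .
\]
Training is linear in the labels, and a common rotation of the nodes preserves both the kernel and the input distribution. By the triangle inequality, $(\E\|u(t)-y\|^2)^{1/2}$ and $D$ are at most twice as large for $F$ as for $f^*$. We may therefore work with the labels $y_a=F(X_a)$.

Since $\E g=0$ and $|g|\le2$, we have $\E\|y\|^2\le4mn$. The harmonic of order $p$ in $g$ is $2^{2-p}r^p\cos p\vartheta$, so $\gamma:=\E[\omega g]=2^{1-p}\E r^p>0$. By \eqref{eq:prod}, $\E[\psi F]=\gamma\sqrt n$.

\emph{MLP training time.} Taking $v=0$ in \eqref{eq:energy} gives $\|\theta(t)\|^2\le t\|y\|^2$. Let $\zeta=\sum_a\psi(X_a)\Phi_\mlp(X_a)$. By Lemma \ref{lem:witness}, $\E\|\zeta\|^2\le4mn+Cm^2n^{1-p}$. The Cauchy--Schwarz inequality yields
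\begin{align*}
2\sqrt{m\,\E\|y-u(t)\|^2}
&\ge\E\sum_a\psi(X_a)(y_a-u_a(t))\\
&=\gamma m\sqrt n-\E\ip{\theta(t)}\zeta\\
&\ge m\sqrt n\Big(\gamma-C\sqrt{tn(1+\tfrac m{n^p})}\Big).
\end{align*}
If $t\le\eta\min\{m,n^p\}/(mn)$, the quantity under the last root is at most $2\eta$. For small $\eta$, the bracket is then at least $\gamma/2$. For the original target, this gives $\E\|y-u(t)\|^2\ge\gamma^2mn/64$, which exceeds $\epsilon mn$ once $\eta<\gamma^2/64$.

\emph{MLP test error.} Keeping only degree $k$ of the kernel gives $H_\mlp\succeq nc_k(I+N)$, where $N$ has zero diagonal and off-diagonal entries $(X_a^TX_b/n)^k$. By \eqref{eq:mom},
\[
\E\|N\|_F^2\le Cm^2n^{-2p}\le C\eta^2 .
\]
For small $\eta$, Markov's inequality shows that $\|N\|_F\le1/2$ and $\|y\|^2\le16mn$ hold together with probability at least $1/2$. On this event, $\|\theta(\infty)\|^2=y^TH_\mlp^{-1}y\le32m/c_k$. Lemma \ref{lem:witness} then gives
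\begin{align*}
2\E_X|F-f_{\theta(\infty)}|&\ge\E[\psi F]-\ip{\theta(\infty)}{\E[\psi\Phi_\mlp]}\\
&\ge\sqrt n\big(\gamma-C\sqrt{m/n^p}\big)\ge\gamma\sqrt n/2 ,
\end{align*}
again for small $\eta$. Hence $D_\mlp\ge\gamma\sqrt n/16$ for the original target.
\end{proof}

\textbf{Size of the gaps}: For fixed $\epsilon$, the ratio of training times is $\Omega(\min\{m,n^p\})$. The ratio of test errors is $\Omega(\sqrt m)$ for $m\le\eta n^p$. For $p\ge2$, these give Theorem \ref{thm:main}(d). For $p=1$, they reach only $n$ and $\sqrt n$. Taking $m=\lfloor\eta n^p\rfloor$ also shows that the power $n^{(p+1)/2}$ in the bound on $D_\mlp$ in Theorem \ref{thm:gen} cannot be lowered.

\section{Conclusions}
The GNN features are a magnified projection of the MLP features. With two classical estimates, this identity proves the corrected bounds of \cite{source}, and one bounded witness shows that the gaps are real for independent isotropic nodes. As in \cite{source}, the results concern infinitely wide networks trained by gradient flow at a common learning rate. Separately tuned step sizes and deeper message passing are not covered, and are natural next cases.

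\end{document}
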